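# Resolution and Bandwidth Limits of Coded Apertures under Fresnel Diffraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard information limits for coded apertures assume geometric optics, which fails as the pixel count grows. We determine the corresponding limits for a single absorbing mask under paraxial diffraction, for light with a smooth spectrum of relative bandwidth $\delta\le1/4$. Let $F$ be the Fresnel number, and let the number $n$ of pixels per side be at most a small multiple of $F$. For IID Gaussian scenes, we find the optimal mutual information per pixel up to a constant factor in signal-to-noise ratio, whenever that optimum is at least of order one. At fixed noise, one-dimensional masks retain constant information per pixel if and only if $n=O((F/\delta)^{2/3})$. Two-dimensional masks retain it throughout the range, and can exceed the geometric-optics bound by an unbounded factor even at fixed bandwidth. We also find the order of the optimum for power-law scenes at fixed noise and bandwidth.

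## 1. Introduction

A coded-aperture camera records the shadow of a mask and recovers the scene by computation. Yedidia, Thrampoulidis and Wornell [1] compare masks by mutual information (MI). For an IID scene with thermal noise $W$ and shot noise $J$, they show that spectrally flat masks deliver $\log(1+\frac{1/4}{W+J/2})$ per pixel as $n\to\infty$. Under geometric optics, which they assume, little room remains: Parseval's identity bounds every mask by $\log(1+\frac1{W+J})$.

However, a mask with Fresnel number $F$ and $n$ cells per side casts a sharp shadow only while $n\lesssim\sqrt F$. Diffraction blurs finer cells, but it also lets an absorbing mask redirect light. Both the construction and the bound therefore need to be reconsidered.

In this paper we keep the scene and noise models of [1] and replace ray propagation by Fresnel propagation. For $n$ up to a small multiple of $F$, we find an explicit gain $G$ such that the optimal MI per pixel is $\log\frac{G}{W+J}+O(1)$ whenever $W+J\le G$. The estimates are uniform in $n$, $F$ and the bandwidth, so they connect the lens-like behavior of masks in nearly monochromatic light to their behavior in white light.

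The closest earlier result is that of Ajjanagadde et al. [2], who characterize optimal masks up to a constant exposure factor under geometric optics. The scale $\sqrt F$ is familiar from pinhole and lensless-camera design [3, 4]. Zone plates [5], achromatic grating fringes [6] and diffractive axicons [7] are established devices, and our constructions are built from them. Diffractive masks have also been optimized numerically [8, 9]. Upper bounds are known for transfer functions over a range of defocus [10], and for single-frequency MI in terms of the singular values of a Green's function [11]. To our knowledge, no earlier work gives matching bounds over all absorbing masks in terms of resolution, aperture and bandwidth.

Our upper bound adapts the $L^4$ orthogonality and angular decomposition of Fefferman [12] and Córdoba [13]. Related square-function estimates with logarithmic losses appear in [14, 15]. The additional work here is to track the bandwidth and to separate out energy confined to too few frequencies to carry information.

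## 2. Model

We work in dimension $D\in\{1,2\}$. Write $e(x)=e^{2\pi ix}$, $\hat f(\xi)=\int f(x)e(-\xi\cdot x)\,dx$, and $A_R=\{\nu:R/2<|\nu|\le R\}$.

**Scene.** The scene is distant, incoherent and Gaussian, with spatial power spectrum $d(\nu)=(1+|\nu|)^{-\alpha}$. The IID scene has $\alpha=0$ and the $1/f$ prior has $\alpha=1$.

**Light.** All scene points have the same color. Fix a $C^\infty$ probability density $w$ supported in $[-1,1]$, with $w(0)>0$. The wavelength is $t\lambda_0$, where $t$ has density $w_\delta(t)=\delta^{-1}w((t-1)/\delta)$ and $0<\delta\le1/4$.

**Aperture.** Lengths are measured in units of the mask width. A mask is a measurable amplitude transmittance $a:\mathbb R^D\to[0,1]$, supported in $\Omega=[-\frac12,\frac12]^D$ and independent of wavelength. Its transmissivity is $\rho=\int a^2$. If the sensor is at distance $z$, the Fresnel number is $F=(\text{mask width})^2/(\lambda_0z)$.

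**Imaging plane.** Propagation multiplies $\hat a(\xi)$ by $e(-t|\xi|^2/2F)$, and the sensor averages the intensity over $t$. The transfer function is thus

$$
\begin{aligned}
H(\nu)&=\int\hat a(p+\tfrac\nu2)\,\overline{\hat a(p-\tfrac\nu2)}\;\widehat{w_\delta}(p\cdot\nu/F)\,dp\\
&=\iint w_\delta(t)\,a\big(x-\tfrac{t\nu}{2F}\big)\,a\big(x+\tfrac{t\nu}{2F}\big)\,e(-\nu\cdot x)\,dx\,dt .
\end{aligned}\tag{1}
$$

A sensor with $n$ pixels per side records the band $[-n/2,n/2]^D$.

**Noise.** As in [1], the noise power is $W+\rho J$, with $W>0$ and $J\ge0$. Put $\sigma=W+J$, so that $\rho\sigma\le W+\rho J\le\sigma$.

**Mutual information.** We use the continuous-frequency form of [1, Eq. (1)], in which the eigenvalues of the transfer matrix become $n^DH(\nu)$:

$$
\mathcal I=\int_{[-n/2,n/2]^D}\log\Big(1+\frac{n^D\,d(\nu)\,|H(\nu)|^2}{W+\rho J}\Big)\,d\nu .\tag{2}
$$

Let $\mathcal I^\star$ be the supremum over masks. Geometric optics is the case $F=\infty$. There $H=\widehat{a^2}$, so $\mathcal I/n^D\le\log(1+1/\sigma)$.

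**Conventions.** Throughout, $1\le n\le c_0F$ for a sufficiently small constant $c_0$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $w$ and on parameters explicitly declared fixed.

## 3. Results

All proofs are in Appendix A.

### 3.1. IID scene

#### 3.1.1. Random on-off patterns

The random patterns studied in [1] fail beyond the classical scale.

**Proposition 3.1.** *Fix $\delta,W,J$ and $p_0\in(0,1)$. Divide $\Omega$ into $n^D$ cells of side $1/n$ and open each independently with probability $p_0$. If $n/\sqrt F\to\infty$, then $\mathbb E\,\mathcal I/n^D\to0$.*

#### 3.1.2. Optimal patterns

Put $\Lambda(R)=\log(2+\min\{R^2/F,\,F/R\})$, and define the gains

$$
G_1(R)=\min\Big\{R,\ \frac1\delta,\ 1+\frac F{\delta^2R^2},\ \frac{F^2}{\delta^2R^3}\Big\},\qquad
G_2(R)=\min\Big\{R^2,\ \frac1{\delta^2}+\frac{\Lambda(R)}\delta\Big\}.
$$

Halving $R$ changes each gain by a factor of at most 8. Our main result is the following.

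**Proposition 3.2.** *Consider the IID scene with $1\le n\le c_0F$, and let $G=G_D(n)$. There are $c,C>0$, depending only on $w$, such that whenever $W+J\le G$,*

$$
\log\Big(1+\frac{cG}{W+J}\Big)\ \le\ \frac{\mathcal I^\star}{n^D}\ \le\ \log\Big(1+\frac{CG}{W+J}\Big).
$$

*The lower bound holds at every noise level, and also for the supremum over on-off masks. Moreover, $\mathcal I^\star/n^D\to0$ uniformly as $G/(W+J)\to0$.*

**Remark 1.** At fixed noise, constant MI per pixel is possible in 1D exactly when $n\lesssim(F/\delta)^{2/3}$. In 2D it is possible for all $n\le c_0F$. At fixed bandwidth, random masks, optimal 1D masks and optimal 2D masks therefore reach at most $F^{1/2}$, order $F^{2/3}$ and order $F$ pixels per side, respectively. The last is the diffraction limit of a lens of the same width.

**Remark 2.** In 2D, the proof shows that one apodized zone plate attains the lower bound when $\delta\Lambda(n)\lesssim1$. Otherwise we use many ring gratings of slightly different pitches. With $\delta,W,J$ fixed and $n=F^{2/3}$, these give $\log\log F+O(1)$ per pixel, whereas the geometric-optics optimum is bounded.

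Proposition 3.2 follows from two matching statements about the transfer function.

**Lemma 3.1.** *For every mask and every $R>0$, the following hold.*

*(i) If $D=1$, then*

$$\int_{A_R}|H|^2\lesssim\rho\min\Big\{\frac1\delta,\,1+\frac F{\delta^2R^2}\Big\},\qquad\int_{A_R}|H|\lesssim\frac{\rho F}{\delta R}.$$

*(ii) If $D=2$, then for every $M\ge2$ there is a splitting $H=H'+H''$ on $A_R$ with*

$$\int_{A_R}|H'|^2\lesssim\rho\Big(\frac1{\delta^2}+\frac{\log M}\delta\Big),\qquad\int_{A_R}|H''|\lesssim\frac{\rho F}{\delta M}.$$

*If also $M\ge R^2/F$, one can take $H''=0$.*

Combine this with $|H|\le\rho$ and Cauchy–Schwarz, taking $M=e^{\Lambda(R)}$. Every mask then satisfies

$$
\frac1{|A_R|}\int_{A_R}|H|\ \lesssim\ \sqrt{\rho\,G_D(R)/R^D}.\tag{3}
$$

**Lemma 3.2.** *For $0<R\le c_0F$ there is a random mask such that, for all integers $j\ge0$ and all $\nu\in A_{2^{-j}R}$,*

$$\mathbb E\log|H(\nu)|^2\ \ge\ \log\big(G_D(R)/R^D\big)-C(1+j).$$

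### 3.2. Correlated scene

**Proposition 3.3.** *Fix $\delta,W,J,\alpha$, and let $1\le n\le c_0F$. If $D=1$ and $\alpha\ge0$, then*

$$\mathcal I^\star\asymp\min\big\{n^{1/(1+\alpha)},\ (nF^2)^{1/(4+\alpha)}\big\}.$$

*If $D=2$ and $\alpha>0$, then*

$$\mathcal I^\star\asymp\Big(n^2\,\Lambda\big(n^{2/(2+\alpha)}\big)\Big)^{2/(2+\alpha)}.$$

**Remark 3.** For the 1D $1/f$ prior the optimum is of order $\sqrt n$, compared with the $O(\log n)$ found for flat masks in [1]. Water-filling, as in [2], gives the same order under geometric optics. In 2D, diffraction multiplies the geometric-optics order by $\Lambda^{2/(2+\alpha)}$.

## 4. Discussion and Future Work

Broadband fringes arise only between mask frequencies of nearly equal magnitude. On a line, a frequency can pair only with its neighbors and with those of its negative, which causes the $(F/\delta)^{2/3}$ barrier. In the plane, a whole circle of partners is available.

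We have not optimized the constants. The model is scalar and paraxial, and (2) omits aliasing and sensor edges. Our on-off masks come from fine halftoning, with no minimum feature size imposed. The upper bounds use only the first line of (1) and $|a|\le1$, so they also cover wavelength-independent phase masks. Dispersive elements, such as thick diffractive lenses, remain to be treated.

## Appendix A. Proofs

Let $w_e(t)=\frac12(w_\delta(t)+w_\delta(-t))$, and define the symmetric bilinear form

$$B(f,g)(\nu)=\iint w_e(t)\,f\big(x-\tfrac{t\nu}{2F}\big)\,g\big(x+\tfrac{t\nu}{2F}\big)\,e(-\nu\cdot x)\,dx\,dt.$$

Then $H=B(a,a)$. Translating $f$ and $g$ together changes only the phase of $B$.

Replacing $a(x)$ by $a(x/\sqrt F)$ reduces (1) to $F=1$. In these *Fresnel units*, the transfer function is $F^{D/2}H(\sqrt F\nu)$, the mask has $\|a\|_2^2=F^{D/2}\rho$, and $A_R$ becomes $A_N$ with $N=R/\sqrt F$.

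For $x,y\ge0$ we will use

$$\log(1+x^2)\le2\log(1+x),\qquad\log(1+(x+y)^2)\le x^2+y.\tag{4}$$

### A.1. Proof of Proposition 3.1

Let $1_j$ be the cell indicators, and let $\nu$ lie in the band. In $B(1_j,1_k)$, the variable $t$ is confined to an interval of length $O(F/(n|\nu|))$. Since $|\nu|\le n$,

$$|B(1_j,1_k)|\lesssim n^{-D}\min\{1,F/|\nu|^2\}.$$

The same bound holds for

$$B(1_\Omega,1_j)=\int1_j(y)\,e(-\nu\cdot y)\int w_e(t)\,1_\Omega(y-t\nu/F)\,e(t|\nu|^2/2F)\,dt\,dy,$$

by integration by parts in $t$. Also $\sum_{j,k}|B(1_j,1_k)|\le1$. Expanding $H$ in the centered Bernoulli variables gives

$$\operatorname{Var}H\lesssim\sum_j|B(1_\Omega,1_j)|^2+\sum_{j,k}|B(1_j,1_k)|^2\lesssim n^{-D}\min\{1,F/|\nu|^2\}.$$

The mean of $H$ is $p_0^2B(1_\Omega,1_\Omega)+p_0(1-p_0)\sum_jB(1_j,1_j)$. The first term averages Fourier transforms of boxes, and the second is a multiple of a Dirichlet kernel. Both are $O(\prod_i\min\{1,1/|\nu_i|\})$. By (4),

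$$\frac{\mathbb E\,\mathcal I}{n^D}\lesssim n^{-D}\int_{|\nu|\le n}\min\{1,F/|\nu|^2\}\,d\nu+n^{-D/2}\log^Dn\ \to\ 0.\qquad\square$$

### A.2. Proof of Proposition 3.2

Let $\pi_j\lesssim2^{-jD}$ be the fraction of the band lying in $A_{2^{-j}n}$.

*Upper bound.* Apply (4), Jensen's inequality and (3) on each shell. Since $W+\rho J\ge\rho\sigma$,

$$\mathcal I/n^D\le2\sum_{j\ge0}\pi_j\log\big(1+C^{j+1}\sqrt{G/\sigma}\big).$$

This is at most $\log(G/\sigma)+O(1)$ when $G\ge\sigma$. It tends to zero with $G/\sigma$ by dominated convergence.

*Lower bound.* Replace $W+\rho J$ by $\sigma$ and use Lemma 3.2 with $R=n$. Since $\sum j\pi_j\lesssim1$ and $x\mapsto\log(1+e^x)$ is convex, $\mathbb E\,\mathcal I/n^D\ge\log(1+cG/\sigma)$.

*On-off masks.* Given $a$, open cells of side $\varepsilon$ independently, with probabilities equal to the cell averages of $a$. Call the resulting transfer function $H_\varepsilon$. For fixed $\nu\ne0$ and small $\varepsilon$, the two points in (1) lie in different cells, so $\mathbb EH_\varepsilon(\nu)\to H(\nu)$. Changing one cell changes $H_\varepsilon(\nu)$ by at most $2\varepsilon^D$, so the variance is $O(\varepsilon^D)$ by the Efron–Stein inequality. Bounded convergence transfers the lower bound, which used only $\rho\le1$. $\square$

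### A.3. Proof of Lemma 3.1

Write $\xi_1=p+\frac\nu2$, $\xi_2=p-\frac\nu2$, $\xi_3=q+\frac\nu2$ and $\xi_4=q-\frac\nu2$.

**Lemma A.1.** *Let $m(\nu,p,q)$ be smooth and compactly supported. Assume:*

*(a) Each derivative of $m$ of order at most 7 is $O(\prod_iL_i^{k_i})$, where $k_i$ counts differentiations in the $i$th coordinates of $\nu,p,q$.*

*(b) With $(\xi_1,\xi_4)$ fixed, or with $(\xi_2,\xi_3)$ fixed, the $\nu$ for which $(\nu,p,q)\in\operatorname{supp}m$ have measure at most $\Phi$.*

*Then for $f_1,f_2\in L^2$ and $f_3,f_4\in L^2\cap L^\infty$,*

$$\Big|\int m\,\hat f_1(\xi_1)\overline{\hat f_2(\xi_2)}\,\overline{\hat f_3(\xi_3)}\hat f_4(\xi_4)\,d\nu\,dp\,dq\Big|\lesssim\Phi\prod_iL_i\cdot\|f_1\|_2\|f_2\|_2\|f_3\|_\infty\|f_4\|_\infty.$$

*Proof.* By rescaling each coordinate, assume $L_i=1$. Cauchy–Schwarz, pairing indices $(1,4)$ and $(2,3)$, gives

$$\int_{\operatorname{supp}m}\prod_r|g_r(\xi_r)|\le\Phi\prod_r\|g_r\|_2.\tag{5}$$

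Split $f_r$ into its restrictions $f_{r,k}$ to the unit cubes indexed by $k\in\mathbb Z^D$. Then $\hat f_{r,k}(\xi)=e(-k\cdot\xi)g_{r,k}(\xi)$, and the derivatives of $g_{r,k}$ up to order 7 have $L^2$ norm $O(\|f_{r,k}\|_2)$. The term indexed by $k_1,\dots,k_4$ has the linear phase

$$p\cdot(k_2-k_1)+q\cdot(k_3-k_4)+\tfrac12\nu\cdot(k_3+k_4-k_1-k_2).$$

Its gradient is comparable to $\Delta=\max|k_r-k_s|$. Seven integrations by parts and (5) bound the term by $C\Phi(1+\Delta)^{-7}\prod_r\|f_{r,k_r}\|_2$.

Use $\|f_{r,k}\|_2\le\|f_r\|_\infty$ for $r=3,4$, and sum over $k_3,k_4$. The remaining kernel is $O((1+|k_1-k_2|)^{-3})$, which is summable. Cauchy–Schwarz finishes the proof. $\square$

**Step 1: reduction.** Work in Fresnel units. We have $\widehat{w_\delta}(\tau)=e(-\tau)\hat w(\delta\tau)$. A smooth dyadic partition gives $\hat w(\tau)=\sum_{k\ge0}\varphi_k(2^{-k}\tau)$, with $\varphi_k$ supported in $[-1,1]$ and $\|\varphi_k\|_{C^7}\lesssim8^{-k}$. Replacing $\delta$ by $2^{-k}\delta$ increases the claimed bounds by at most $4^k$. By the triangle inequality, it suffices to treat

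$$T(\nu)=\int\hat a(\xi_1)\overline{\hat a(\xi_2)}\,e(-p\cdot\nu)\,\varphi(\delta p\cdot\nu)\,dp,$$

where $\varphi$ is supported in $[-1,1]$ and $\|\varphi\|_{C^7}\le1$.

Let $\theta\ge0$ be a smooth radial cutoff at scale $N$, equal to 1 on $A_N$ and supported in $N/4\le|\nu|\le2N$. Put $Y=1/(\delta N)$. For these $\nu$, the component of $p$ along $\nu$ is at most $4Y$.

We will split $\theta$ into smooth pieces $\eta$, each with a base point $\nu_0$. Then $\int\eta|T|^2$ has the form in Lemma A.1, with

$$m=\eta(\nu)\,\varphi(\delta p\cdot\nu)\,\overline{\varphi(\delta q\cdot\nu)}\,e\big(-(p-q)\cdot(\nu-\nu_0)\big).$$

Here the $f_r$ are translates of $a$, which absorb the factor $e(-(p-q)\cdot\nu_0)$. In 2D we will also insert cutoffs in $p$ and $q$. The last three factors of $m$ satisfy (a) provided that

$$L_i\gtrsim1,\quad\text{and the $i$th coordinates of }p,\ q,\ \nu-\nu_0,\ \delta\nu\text{ are }O(L_i).\tag{6}$$

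We may restrict $\hat f_1,\hat f_2$ to the ranges of $\xi_1,\xi_2$ on $\operatorname{supp}m$. If these ranges have bounded overlap as $\eta$ varies, the sum over $\eta$ is at most $C\Phi\prod L_i$ times the energy of $\hat a$ on their union.

**Step 2: one dimension.** Take $L=\delta N+Y\ge2$, and use intervals of length $\asymp\min\{L,N\}$ with centers $\nu_0$. Condition (6) holds, and $\eta$ satisfies (a) because $1/N\le Y$. The frequencies $\xi_1,\xi_2$ lie within $O(L)$ of $\pm\nu_0/2$, so their ranges have bounded overlap.

Since $\nu=2\xi_1-2p=2p-2\xi_2$, we have $\Phi\lesssim\min\{N,Y\}$. Thus

$$\int_{A_N}|T|^2\lesssim L\min\{N,Y\}\,\|a\|_2^2\lesssim\min\{\delta^{-1},1+Y^2\}\,\|a\|_2^2.$$

For the $L^1$ bound, use

$$2|\hat a(\xi_1)\hat a(\xi_2)|\le|\hat a(\xi_1)|^2+|\hat a(\xi_2)|^2\tag{7}$$

and integrate in $\nu$ with $\xi_1$, respectively $\xi_2$, fixed. This gives $\int_{A_N}|T|\lesssim Y\|a\|_2^2$. Rescaling proves (i).

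**Step 3: decomposition in two dimensions.** Put $P_0=100\max\{\delta^{-1/2},Y\}$. Split the $p$-integral smoothly into a piece $T_0$ with $|p|\le2P_0$ and pieces with $P/2\le|p|\le2P$, for $P=2P_0,4P_0,\dots$.

Write $\nu\wedge p$ for the determinant. On the pieces with $P>P_0$,

$$|\nu\wedge p|\ge\tfrac12|\nu||p|,\qquad|\xi_{1,2}|^2=|p|^2+\tfrac14|\nu|^2\pm p\cdot\nu\asymp P^2+N^2.$$

The sign of $\nu\wedge p$ is therefore locally constant on the support. Splitting by this sign gives pieces $T_P^\pm$ with smooth symbols.

For a set $S$ of scales greater than $P_0$, expand

$$\int\theta\Big|\sum_{P\in S}T_P^\pm\Big|^2=\sum_{P\in S}\operatorname{Re}E_P,\qquad E_P=\int\theta\,T_P^\pm\,\overline{\Big(T_P^\pm+2\sum_{P'\in S,\,P'<P}T_{P'}^\pm\Big)}.$$

Infinite $S$ is handled by Fatou's lemma. In $E_P$ we have $|q|\le2P$, and $\nu\wedge q$ has the same sign as $\nu\wedge p$. The cutoffs in $p,q$ have bounded derivatives. Put $E_{P_0}=\int\theta|T_0|^2$. We claim that

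$$E_{P_0}\lesssim\delta^{-2}\|a\|_2^2,\qquad|E_P|\lesssim\delta^{-2}\min\Big\{1,\ \delta+\frac{P^2}{N^2}\Big\}\int_{|\xi|\asymp P+N}|\hat a|^2\quad(P>P_0).\tag{8}$$

**Step 4: condition (b).** We show that for every $P\ge P_0$,

$$\Phi\lesssim\frac1{\delta^2(N+Y)P}.\tag{9}$$

Fix $(\xi_1,\xi_4)$; the other case follows by $\nu\mapsto-\nu$. The constraint $|p\cdot\nu|\le1/\delta$ implies $\big||\nu-\xi_1|-|\xi_1|\big|\le2/(\delta|\xi_1|)$. Hence the admissible $\nu$ in any disc of radius $r$ have measure

$$O\big(r/(\delta|\xi_1|)\big).\tag{10}$$

*Case $\delta N^2<1000$.* Here $N\lesssim Y\asymp P_0$. For $P=P_0$, use $\Phi\lesssim N^2$. For $P>P_0$, use (10) with $r=2N$ and $|\xi_1|\gtrsim P$. Both give (9).

*Case $\delta N^2\ge1000$ and $P=P_0$.* Here $P_0\asymp\delta^{-1/2}$ and $|\xi_1|^2\ge N^2/64-1/\delta\gtrsim N^2$. Since $|\nu-2\xi_1|\le4P_0$, (10) gives (9).

*Case $\delta N^2\ge1000$ and $P>P_0$.* Consider the map

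$$\nu\mapsto(p\cdot\nu,\ q\cdot\nu)=\big(\xi_1\cdot\nu-\tfrac12|\nu|^2,\ \ \xi_4\cdot\nu+\tfrac12|\nu|^2\big).$$

Its Jacobian is $\xi_2\wedge\xi_3=p\wedge q-\frac12\nu\wedge(p+q)$. Because the signs agree, this has modulus at least $NP/32-16PY\gtrsim NP$.

Each fiber lies in the intersection of two circles centered at $\xi_1$ and $-\xi_4$. The centers differ because $p+q\ne0$, so the map is at most two-to-one. Its image lies in $[-1/\delta,1/\delta]^2$, which proves (9).

**Step 5: condition (a) and overlap.** Take $L_2=P$. Split $\theta$ into sectors of angular width $\asymp\vartheta$, and at most $1/10$. In each sector, take its axis as the first coordinate. The first coordinates of $p,q$ are then $O(Y+\vartheta P)$.

*If $P\ge N$,* take $L_1=N+Y$, $\vartheta=L_1/P$ and $\nu_0=0$. Then (6) holds. Differentiating $\eta$ costs $O(1/N)\lesssim L_1$ in the first coordinate and $O(1/(\vartheta N))\lesssim P$ in the second.

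For $P=P_0$ we have $P_0\lesssim N+Y$, so there are boundedly many sectors. For $P>P_0$, the frequencies $\xi_1,\xi_2$ have modulus $\asymp P$ and first coordinate $O(L_1)$. Their directions are within $O(\vartheta)$ of the second axis, which gives bounded overlap.

*If $P<N$,* take $L_1=\delta N+P^2/N$ and $\vartheta=P/N$. Since $P^2\ge1/\delta$, we have $L_1\ge\delta N+Y\ge2$. Cut each sector further into radial intervals of length $\asymp L_1$, with centers $\nu_0$. Each piece lies in a rectangle of size $O(L_1)\times O(P)$, so (6) holds. The derivatives of $\eta$ are bounded.

The directions of $\xi_1,\xi_2$ are within $O(\vartheta)$ of the first axis, and their moduli are $|\nu|/2+O(P^2/N)$. This again gives bounded overlap.

In both cases, Lemma A.1 and (9) give the factor $\Phi L_1L_2\lesssim\delta^{-2}L_1/(N+Y)$. This proves (8).

**Step 6: summation.** Let $T''$ consist of the pieces with $P_0<P<N/M$, and let $T'=T-T''$. In (8), the annuli for $P\ge N$ have bounded overlap. The scales $N/M\le P<N$ contribute $O(\delta^{-2}+\delta^{-1}\log M)\|a\|_2^2$. This gives the claimed bound for $T'$.

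If $T''\ne0$, then on its support $|p|\le2N/M$ and $|\xi_{1,2}|\gtrsim N$. By (7) and (10) with $r=4N/M$,

$$\int_{A_N}|T''|\lesssim\|a\|_2^2/(\delta M).$$

Finally, if $M\ge\max\{2,N^2\}$, then $N/M\le1$ and $T''=0$. Rescaling proves (ii). $\square$

### A.4. Proof of Lemma 3.2

**Step 1: random superposition.** Call a finite family of complex functions $(b_j)$ *admissible* if $\sum|b_j|\le1_\Omega$. Put

$$V(\nu)=\sum_{j,k}|B(b_j,\bar b_k)(\nu)|^2.$$

Let $\zeta_j$ be independent and uniform on the unit disc, and take the mask

$$a=\tfrac12\,1_\Omega+\tfrac12\operatorname{Re}\sum_j\zeta_jb_j.$$

The coefficient of $\zeta_j\bar\zeta_k$ in $H$ is $B(b_j,\bar b_k)/8$. After centering, these monomials are orthogonal to each other and to all other monomials of degree at most two. Their variances are at least $1/12$. Hence $\mathbb E|H|^2\gtrsim V$.

The Carbery–Wright inequality [16, Theorem 8] states that if $f$ is a nonzero real polynomial of degree at most $k$ and $X$ has a log-concave density, then

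$$\mathbb P\big(|f(X)|\le\varepsilon\,\mathbb E|f(X)|\big)\le Ck\,\varepsilon^{1/k},$$

with $C$ independent of the dimension. Applying it to the quartic $|H(\nu)|^2$ gives $\mathbb E\log|H(\nu)|^2\ge\log V(\nu)-C$.

It suffices to find an admissible family with $V\gtrsim1$ on $|\nu|\le1$ and, for each $1<R\le c_0F$, one with

$$V\gtrsim G_D(R)/R^D\quad\text{on }A_R.\tag{11}$$

Indeed, give the first family weight $1/2$ and the family for $2^{-j}R>1$ weight $2^{-j-2}$. Their union proves the lemma. In the constructions below, bounded overlap is enough, since we can divide by a constant.

**Step 2: zone plates.** Let $\chi$ be the normalized autocorrelation of a small smooth nonnegative bump. Thus $0\le\chi\le1_\Omega$ and $\hat\chi\ge0$. For $\ell\le1$, take $b(x)=\chi(x/\ell)\,e(-F|x|^2/2)$. With $\chi_s(x)=\chi(x-s)\chi(x+s)$,

$$B(b,\bar b)(\nu)=\ell^D\int w_e(t)\,\widehat{\chi_s}\big((1-t)\ell\nu\big)\,dt,\qquad s=\frac{t\nu}{2F\ell}.$$

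We have $\widehat{\chi_0}\ge0$, $\widehat{\chi_0}(0)>0$ and $w(0)>0$. With $s$ replaced by 0, the integral is therefore $\gtrsim(1+\delta\ell|\nu|)^{-1}$.

Also $|\widehat{\chi_s}-\widehat{\chi_0}|(\xi)\lesssim|s|(1+|\xi|)^{-2}$. The replacement thus changes the integral by $O\big(\frac{|\nu|}{F\ell}(1+\delta\ell|\nu|)^{-1}\big)$. For a small constant $c_1$,

$$|B(b,\bar b)(\nu)|\gtrsim\frac{\ell^D}{1+\delta\ell|\nu|}\qquad(|\nu|\le c_1F\ell).\tag{12}$$

Take $c_0\le c_1$. The choice $\ell=1$ handles $|\nu|\le1$. In 2D it also gives $R^2V\gtrsim\min\{R^2,\delta^{-2}\}$, which is (11) unless $\delta\Lambda(R)$ exceeds a large constant.

In 1D, use $\lfloor1/\ell\rfloor$ disjoint translates, where $\ell$ is the point of $[R/(c_1F),1]$ nearest to $1/(\delta R)$. Then

$$RV\gtrsim\frac{\ell R}{(1+\delta\ell R)^2}\gtrsim\min\Big\{R,\ \frac1\delta,\ \frac F{\delta^2R^2}\Big\}.$$

This is (11) if $F\ge\delta^2R^2$ or if $R$ is bounded.

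**Step 3: ring gratings in 2D.** Suppose $\delta\Lambda(R)$ is large, and use Fresnel units. Then $X=\min\{N^2,F/R\}$ is large and $\delta^2X\ge\sqrt X$. In particular, $\delta N$ is large.

For $\kappa\in[N/4,3N/4]$ and a unit vector $u$, put

$$S_u=\{x:|x\cdot u+\kappa|\le2\delta\kappa,\ |x\cdot u^\perp|\le1\},\qquad b_u(x)=1_{S_u}(x)\,e(\kappa u\cdot x).$$

A *ring* consists of these functions for $\lceil60\pi\kappa\rceil$ equally spaced directions $u$. They have bounded overlap and are supported where $|x|=\kappa+O(\delta N)$.

Given $|\nu|\le2\kappa$, choose unit vectors $u_*,v_*$ with $\nu=\kappa(u_*-v_*)$. Choose ring directions $u,v$ within $\varepsilon/\kappa$ of them, where $\varepsilon=1/30$. Put $\mu=\nu-\kappa(u-v)$, so $|\mu|\le2\varepsilon$. Substituting $y=x+t\kappa(u+v)/2$ gives

$$B(b_u,\bar b_v)(\nu)=\iint w_e(t)\,1_{S_u}\big(y-t\kappa u-\tfrac{t\mu}2\big)\,1_{S_v}\big(y-t\kappa v+\tfrac{t\mu}2\big)\,e(-\mu\cdot y)\,dy\,dt.$$

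On the support, $|y|\le4\kappa$ and $|y\cdot u^\perp|,|y\cdot v^\perp|\le2$. Since $|(u_*-u)\cdot u|\le\varepsilon^2/(2\kappa^2)$, we get $|\kappa(u_*-u)\cdot y|\le2\varepsilon+2\varepsilon^2$, and likewise for $v$. So $|\mu\cdot y|<1/6$, and the exponential has real part at least $1/2$.

For $|t-1|\le\delta$, the support contains

$$\{y:|y\cdot u^\perp|\le\tfrac12,\ |y\cdot v^\perp|\le\tfrac12,\ |y|\le\delta\kappa/2\}.$$

This set has area $\gtrsim\min\{\delta\kappa,1/|u\wedge v|\}$. Moreover, $|u\wedge v|\le|u_*+v_*|+2\varepsilon/\kappa$ and $|u_*+v_*|^2=4-|\nu|^2/\kappa^2$. Consequently,

$$|B(b_u,\bar b_v)(\nu)|^2\gtrsim\Big(\frac1{\delta^2N^2}+\frac{2\kappa-|\nu|}N\Big)^{-1}.\tag{13}$$

The mask has side $\sqrt F$, so it contains $U\asymp F/N^2=(F/R)^2$ disjoint discs of radius $2N$. For $0\le i\le U/(2\delta)$, center the ring with $\kappa_i=N/4+i\delta N/U$ in disc number $i\bmod U$. Radii within one disc differ by multiples of $\delta N$, so the overlap remains bounded.

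For $\nu\in A_N$, at least $\lfloor U/(4\delta)\rfloor$ rings have $2\kappa_i\ge|\nu|$. The $j$th of them has $2\kappa_i-|\nu|\le2j\delta N/U$. Summing (13),

$$V\gtrsim\sum_{1\le j\le U/(4\delta)}\frac1{(\delta N)^{-2}+j\delta/U}\gtrsim\frac U\delta\log\min\{\delta^2N^2,\,U/\delta\}\gtrsim\frac U\delta\,\Lambda(R).$$

Returning to the original units divides $V$ by $F^2$. This gives $V\gtrsim\Lambda(R)/(\delta R^2)$, proving (11) in 2D.

**Step 4: chirp pairs in 1D.** In the remaining case, $R$ is large and $F<\delta^2R^2$. Here $G_1(R)\asymp\min\{1,1/Z\}$, where $Z=\delta^2R^3/F^2$. First suppose $Z\ge Z_0$, a large constant.

Let $0\le\psi\le1_\Omega$ be smooth and equal to 1 on $[-0.4,0.4]$. Define

$$b_r(x)=\psi(x)\,e(\beta_rx^2/2),\qquad\beta_1=4R,\qquad\frac1{\beta_2}=\frac1{\beta_1}+\frac2F,$$

and use the family $\{b_1,\bar b_2\}$. With $\beta=\beta_1+\beta_2$ and $\tau=t\nu/(2F)$, the phase in $B(b_1,b_2)$ is

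$$\tfrac12\beta x^2+\big((\beta_2-\beta_1)\tau-\nu\big)x+\tfrac12\beta\tau^2.$$

For $\nu\in A_R$ and small $c_0$, its stationary point in $x$ lies in $[-\frac14,\frac14]$, and the amplitude equals 1 on $[-0.3,0.3]$. The stationary value is $\gamma(t-1)^2$ plus a term independent of $t$, where $\gamma=\beta_1\beta_2\nu^2/(2\beta F^2)\asymp R^3/F^2$. Hence

$$|B(b_1,b_2)|=\frac1{2\sqrt\beta}\Big|\int w(r)\big[e(\gamma\delta^2r^2)+e(\gamma(2+\delta r)^2)\big]\,dr\Big|+O(R^{-2}).$$

By stationary phase, the first term of the integral has modulus $\asymp Z^{-1/2}$. The second is $O(1/Z)$ by integration by parts. The error $O(R^{-2})$ is small compared with $(RZ)^{-1/2}=F/(\delta R^2)$. Thus $V\gtrsim1/(RZ)$, as required.

**Step 5: grating pairs in 1D.** Finally suppose $Z<Z_0$. Put $\ell=C_1R^{-1/2}$, with $C_1$ large in terms of $Z_0$. Let $\kappa_j=j/(20\ell)$ range over a minimal grid covering $[-R/2,R/2]$, and put $x_j=\kappa_j/(2R)$.

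Let $I_j^\pm$ be the interval of length $\ell$ centered at $x_j\pm\kappa_j/F$. For large $R$ these intervals lie in $\Omega$. For each sign, the centers are $\gtrsim1/(\ell R)\asymp\ell$ apart, so the overlap is bounded. Use the functions $b_j^\pm=1_{I_j^\pm}\,e(\kappa_jx)$ and their conjugates.

Given $\nu\in A_R$, choose $j$ with $|2\kappa_j-\nu|\le1/(20\ell)$. The integrand of $B(b_j^-,b_j^+)$ is supported in $|x-x_j|\le\ell/2$. There its phase $(2\kappa_j-\nu)x$ is within $1/40$ of a constant.

For $|t-1|\le\delta$, our choice of $C_1$ gives $|t\nu/(2F)-\kappa_j/F|\le\ell/4$. The support then has length at least $\ell/2$. Thus $V\gtrsim\ell^2\gtrsim1/R$, completing the proof of (11). $\square$

### A.5. Proof of Proposition 3.3

Let $K^D$ be the claimed order of $\mathcal I^\star$. Then $1\lesssim K\lesssim n$ and

$$n^DK^{-\alpha}G_D(K)/K^D\asymp1.\tag{14}$$

In 1D this is immediate. In 2D, put $g=\Lambda(n^{2/(2+\alpha)})$. Then $|\Lambda(K)-g|\lesssim|\log g|$, and both $\Lambda(K)$ and $g$ are at least $\log2$. So $G_2(K)\asymp g$, which gives (14).

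For the lower bound, apply Lemma 3.2 with $R$ a small multiple of $K$. By (14) and convexity, the shell $A_R$ contributes $\gtrsim K^D$ to $\mathbb E\,\mathcal I$.

For the upper bound, (3), (4) and (14) show that $A_{2^{-j}K}$ contributes $O((1+j)2^{-jD}K^D)$ for $j\ge0$. It remains to sum over $R=2^jK$ with $j\ge1$.

In 1D, Lemma 3.1(i) and (4) bound the contribution of $A_R$ by

$$C\min\big\{nR^{-\alpha},\ \sqrt{nR^{-\alpha}}\,F/R\big\}.$$

If $K=(nF^2)^{1/(4+\alpha)}$, the second bounds sum to $O(K)$. Otherwise $K=n^{1/(1+\alpha)}$. Then the first bounds sum to $O(K)$ when $\alpha>0$, and these shells miss the band when $\alpha=0$.

In 2D, apply Lemma 3.1(ii) with $M=4^je^{\Lambda(K)}$. Either $H''=0$ or $\int_{A_R}|H''|\lesssim\rho K4^{-j}$. By (4), the contribution of $A_R$ is at most

$$C\big(n^2R^{-\alpha}(g+j)+nR^{-\alpha/2}K4^{-j}\big).$$

Since $\alpha>0$ and $n^2K^{-\alpha}g=K^2$, these bounds sum to $O(K^2)$. $\square$

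## References

[1] A. Yedidia, C. Thrampoulidis and G. Wornell, "Analysis and optimization of aperture design in computational imaging," *ICASSP*, 2018. arXiv:1712.04541.

[2] G. Ajjanagadde, C. Thrampoulidis, A. Yedidia and G. Wornell, "Near-optimal coded apertures for imaging via Nazarov's theorem," *ICASSP*, 2019. arXiv:1810.12871.

[3] M. Young, "Pinhole optics," *Appl. Opt.* 10, 1971.

[4] M. S. Asif et al., "FlatCam: Thin, lensless cameras using coded aperture and computation," *IEEE Trans. Comput. Imaging* 3, 2017.

[5] L. Mertz and N. O. Young, "Fresnel transformations of images," *Proc. Conf. Optical Instruments and Techniques*, 1961.

[6] N. Guérineau, B. Harchaoui and J. Primot, "Talbot experiment re-examined: demonstration of an achromatic and continuous self-imaging regime," *Opt. Commun.* 180, 2000.

[7] G. Druart et al., "Image formation by use of continuously self-imaging gratings and diffractive axicons," *Proc. SPIE* 6712, 2007.

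[8] Q. Fu et al., "Diffractive lensless imaging with optimized Voronoi-Fresnel phase," arXiv:2109.13703.

[9] L. Kabuli et al., "Designing lensless imaging systems to maximize information capture," arXiv:2506.08513.

[10] A. Levin et al., "4D frequency analysis of computational cameras for depth of field extension," *ACM Trans. Graph.* 28, 2009.

[11] F. J. Chen et al., "Optically incoherent photonic mutual information," arXiv:2607.13153.

[12] C. Fefferman, "A note on spherical summation multipliers," *Israel J. Math.* 15, 1973.

[13] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.* 99, 1977.

[14] A. Carbery, "The boundedness of the maximal Bochner–Riesz operator on $L^4(\mathbb R^2)$," *Duke Math. J.* 50, 1983.

[15] S. Lee, K. Rogers and A. Seeger, "On space-time estimates for the Schrödinger operator," *J. Math. Pures Appl.* 99, 2013.

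[16] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.* 8, 2001.
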